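# On Matroid Parity Polytopes of Algebraic and Pseudomodular Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaparis, Letchford and Mourtos described the *matroid parity* (MP) polytope of a laminar matroid by rank inequalities and their $\{0,\frac12\}$-cuts. We describe the MP polytope of every matroid that is a restriction of a *pseudomodular* matroid. This class contains all matroids representable over a field or division ring, and all algebraic matroids. For these matroids we show that: (i) the weighted MP problem has an integral min–max formula, whose dual objects are trees of chains of flats; (ii) the corresponding *tree inequalities* and non-negativity describe the MP polytope; (iii) the MP polytope is a projection of the $\{0,\frac12\}$-closure of a lifted rank formulation; (iv) with $m$ lines, some optimal tree uses only $O(m^3)$ distinct flats, whatever the weights. For the Vámos matroid, some facet is defined by no tree inequality.

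## 1 Introduction

Edmonds [5] showed that the matching polytope is obtained from the degree constraints by one round of halving and rounding. The matroid parity problem contains both matching and matroid intersection, and it is natural to ask how far his theorem extends to it. We show that, once suitable variables are added, it extends to all algebraic matroids and beyond.

We first fix the terminology. Let $M$ be a matroid with finite ground set $F$ and rank function $r$. Let $\mathcal L\neq\emptyset$ be a partition of $F$ into independent two-element sets, called *lines*. A *matching* is a set of lines whose union is independent. The *MP polytope* $\mathscr P_{M,\mathcal L}\subset\mathbb R^{\mathcal L}$ is the convex hull of the incidence vectors of matchings. Its standard relaxation consists of non-negativity and the *projected rank inequalities*

$$\sum_{\ell\in\mathcal L}|S\cap\ell|\,y_\ell\le r(S)\qquad\forall S\subseteq F.\tag{1}$$

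A *$\{0,\frac12\}$-cut* [2] of an integral system is obtained by adding some of its inequalities so that all left-hand side coefficients are even, dividing by two, and rounding down. Adding all such cuts gives the *$\{0,\frac12\}$-closure*.

For general matroids, finding a largest matching takes exponentially many oracle calls [12]. Lovász [15, 16] gave a min–max formula for the unweighted problem in linear matroids. Dress and Lovász [4] extended it to algebraic matroids through the *double circuit property*. Hochstättler and Kern [9] extended it to the pseudomodular lattices of Björner and Lovász [1].

Less is known with weights. Kaparis, Letchford and Mourtos [13] proved that, for laminar $M$, the MP polytope is the $\{0,\frac12\}$-closure of the standard relaxation. They also showed that, for gammoids, it is a projection of a perfect matching polytope. Vande Vate [19] introduced a half-integral relaxation, over which Gijswijt and Pap [6] optimised using chains of flats. In a vector space, that relaxation is within a factor $3/2$ of the MP polytope [8].

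Iwata and Kobayashi [11] solved the weighted problem for linear matroids in polynomial time, without an explicit polyhedral description. They left the weighted counterpart of the results in [4, 9] open. Pap [17] announced another algorithm for linear matroids. As we recall it, his approach uses an extended formulation with one variable for each subspace and set of lines, and with parity constraints for chains of subspaces. Our system (6)–(9) should be regarded as a rank-function version of that formulation, and we claim no priority for the linear case.

Our contribution is a weighted theory that needs no linear representation. Assume that $M$ is a restriction of a pseudomodular matroid $N$ of finite rank. We prove that: (i) for integral weights, the maximum weight of a matching is the least right-hand side of a *tree inequality* over $N$ whose coefficients are at least the weights; (ii) tree inequalities and non-negativity describe $\mathscr P_{M,\mathcal L}$; (iii) one round of $\{0,\frac12\}$-cuts suffices in a lifted space; (iv) the tree in (i) needs only $O(|\mathcal L|^3)$ distinct flats. This settles the min–max part of the question in [11] for algebraic and pseudomodular matroids. We do not give a polynomial-time algorithm. For laminar matroids no lifting is needed [13], but it is already necessary for the graphic matroid of $K_{2,4}$ (Example 2).

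Section 2 collects background, and Section 3 introduces the inequalities. Sections 4 and 5 contain the unweighted and weighted parts of the argument. Section 6 proves (i)–(iii). Section 7 proves (iv) and treats the Vámos matroid.

## 2 Background

### 2.1 Matroids

All matroids have finite rank, but ground sets other than $F$ may be infinite. Throughout, $M$ is a restriction of a matroid $N$ with ground set $V$, rank function $r$ and closure operator $\mathrm{cl}$. A *point* is an element that is not a loop. We put $O=\mathrm{cl}(\emptyset)$ and write $\vee$ for the join of flats. When we take ranks or closures, a set of lines stands for its union. Define

$$r(X\mid Y)=r(X\cup Y)-r(Y),\qquad \kappa(X,Y)=r(X)-r(X\mid Y).$$

The quantity $r(X\mid Y)$ is subadditive in $X$ and non-increasing in $Y$. Hence $\kappa(\cdot,Y)$ is superadditive on disjoint subsets of a matching. For $Y\subseteq Y'$ we have

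$$\kappa(X,Y')-\kappa(X,Y)=r(X\mid Y)-r(X\mid Y')=r(Y'\mid Y)-r(Y'\mid Y\cup X).\tag{2}$$

We use Rado's theorem in the following form (see [20]). Add new elements to a matroid $G$, and give each new element $x$ a flat $\Phi(x)$ of $G$. For an old element, put $\Phi(x)=\mathrm{cl}_G(x)$. Call a set $X$ independent if the flats $\Phi(x)$, $x\in X$, have distinct representatives that are independent in $G$. This defines a matroid $\hat G$ extending $G$. Writing $\Phi(X)=\bigvee_{x\in X}\Phi(x)$, a set $X$ is independent if and only if $r_G(\Phi(X'))\ge|X'|$ for all $X'\subseteq X$. In particular, a circuit $C$ of $\hat G$ satisfies $r_G(\Phi(C))=|C|-1$ and spans $\Phi(C)$.

### 2.2 Pseudomodular matroids

**Definition 1 ([1])** *The matroid $N$ is 'pseudomodular' if, for every set $X$ and flat $Y$, the flats $Z\subseteq Y$ with $r(X\mid Z)=r(X\mid Y)$ are closed under intersection.*

The least such flat is the *pseudointersection*, denoted $\pi(X,Y)$. Pseudomodularity is inherited by restrictions to flats, contractions of flats and direct sums. The following matroids are pseudomodular [1, 4].

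- A finite-dimensional vector space over a division ring. Here $\pi(X,Y)=\mathrm{cl}(X)\cap Y$.
- An algebraically closed field of finite transcendence degree over a base field, with algebraic independence. For finite $X$, the flat $\pi(X,Y)$ is the closure of the least field of definition of the ideal of $X$ over $Y$.
- The graphic matroid of a complete graph.

Thus every linear or algebraic matroid has a pseudomodular extension. Algebraic matroids need not be linear. For instance, the direct sum of the Fano and non-Fano matroids is algebraic in characteristic two, but is representable over no division ring.

### 2.3 Flags

A *flag* is a sequence $K=(K_1\supseteq K_2\supseteq\cdots)$ of flats with $K_d=O$ for large $d$. We put $K_d=V$ for $d\le0$. Flags are ordered and joined componentwise. The *shift* $K^+$ is defined by $K^+_d=K_{d-1}$; for lattices with such a shift, compare Hirai [7]. Let

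$$\|K\|=\sum_{d\ge1}r(K_d),\qquad \kappa(X,K)=\sum_{d\ge1}\kappa(X,K_d),\qquad \beta_K(X,T)=\kappa(X,T)-\kappa(X,K).$$

If $K\le T$, then (2) gives $0\le\beta_K(X,T)\le\|T\|-\|K\|$. The upper bound is attained if and only if $T_d\subseteq\mathrm{cl}(K_d\cup X)$ for all $d$. We then say that $X$ *spans $T$ over $K$*.

If $T\in[K,K^+]$, then $\beta_K(X,T)\le\beta_K(X,K^+)=r(X)$. Equality holds if and only if $r(X\mid T_d)=r(X\mid K_{d-1})$ for all $d$. We then say that $T$ *carries $X$ over $K$*. In that case

$$K_{d-1}\cap\mathrm{cl}(T_d\cup X)=T_d,\tag{3}$$

since any further element $p$ of the left-hand side would give $r(X\mid T_d+p)<r(X\mid T_d)$. If $N$ is pseudomodular, there is a least flag in $[K,K^+]$ carrying all members of a given family $\mathcal H$, namely

$$T_d=K_d\vee\bigvee_{H\in\mathcal H}\pi(H,K_{d-1}).\tag{4}$$

The *level* of a point $p$ with respect to $K$ is the index $d$ with $p\in K_{d-1}\setminus K_d$. Replacing $K_d$ by $\mathrm{cl}(K_d+p)$ gives a flag $K+p$. A set $X$ *avoids* $p$ if $p\notin\mathrm{cl}(K_d\cup X)$. Thus $\beta_K(X,K+p)$ is $0$ if $X$ avoids $p$, and $1$ otherwise. A family of matchings is *free at $K$* if every point is avoided by one of its members.

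**Lemma 1** *Let $\mathcal H$ be free at $K$.*

*(a) No flag $T>K$ is spanned over $K$ by all members of $\mathcal H$.*

*(b) If $T\ge K$, $k\ge1$ and $\beta_K(H,T)\ge2k$ for all $H\in\mathcal H$, then $\|T\|-\|K\|\ge2k+1$.*

*(c) If $T\in[K,K^+]$ carries all members of $\mathcal H$, then $\mathcal H$ is free at $T$.*

**Proof.** For (a), take the least $d$ with $T_d\ne K_d$. A point of $T_d\setminus K_d$ has level $d$, and a matching that avoids it does not span $T$. Part (b) follows from (a).

For (c), suppose that $p\in T_{d-1}\setminus T_d$ lies in $\mathrm{cl}(T_d\cup H)$ for all $H\in\mathcal H$. By (3), $p\notin K_{d-1}$, so $p$ has level $d-1$ with respect to $K$. Since $T_d\subseteq K_{d-1}$, no member of $\mathcal H$ avoids $p$ at $K$, a contradiction. □

Finally, let $G_K=\bigoplus_{d\ge1}(N|K_{d-1})/K_d$. This is a loopless matroid of rank $r(V)$ on the points of $N$, and it is pseudomodular if $N$ is. We identify its flats with the flags $T\in[K,K^+]$: a point of level $d$ belongs to $T$ if it lies in $T_d$. The rank of $T$ in $G_K$ is $\|T\|-\|K\|$.

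## 3 Tree inequalities

In this section, $N$ is any extension of $M$.

**Definition 2** *A 'flag tree' is a finite rooted tree with a flag $K^v$ at each node $v$, such that $K^v\in[K^u,(K^u)^+]$ whenever $v$ is a child of $u$. Let $t(v)$ be the distance of $v$ from the root. The associated 'tree inequality' is $\sum_\ell a_\ell y_\ell\le b$, where*

$$a_\ell=\max_v\big(\kappa(\ell,K^v)-t(v)\big),\qquad b=\|K^{\rm root}\|+\sum_{v\text{ child of }u}\left\lfloor\frac{\|K^v\|-\|K^u\|}{2}\right\rfloor.\tag{5}$$

These inequalities come from a lifted formulation. Let $\mathcal F$ be a finite family of flats containing $O$ and $V$. Introduce a variable $z_{A,Y}$ for each $A\subseteq\mathcal L$ and $Y\in\mathcal F$. The *lifted rank system* is

$$y\ge0,\qquad z_{A,O}=0,\qquad z_{A,V}=2y(A),\qquad z_{\{\ell\},Y}=\kappa(\ell,Y)\,y_\ell,\tag{6}$$

$$0\le z_{A,Y'}-z_{A,Y}\le r(Y')-r(Y)\qquad(Y\subseteq Y'),\tag{7}$$

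$$z_{A,Y}+z_{B,Y}\le z_{A\cup B,Y}\qquad(A\cap B=\emptyset).\tag{8}$$

Each equation is read as two inequalities. Every matching $H$ gives an integral solution, in which $y$ is its incidence vector and $z_{A,Y}=\kappa(H\cap A,Y)$. For a flag $K$, write $z_{A,K}=\sum_{d\ge1}z_{A,K_d}$.

**Proposition 1** *If $\mathcal F$ contains all flats of a flag tree, then its tree inequality is implied by (6)–(8) and their $\{0,\frac12\}$-cuts. In particular, every tree inequality is valid for $\mathscr P_{M,\mathcal L}$.*

**Proof.** Let $T\in[K,K^+]$. For all $d\ge1$, add the inequalities $z_{A,T_d}-z_{A,K_d}\le r(T_d)-r(K_d)$ and $z_{A,T_d}-z_{A,K_{d-1}}\le0$, omitting those whose two flats coincide. No inequality occurs twice. Using the equations for $z_{A,V}$ and $z_{A,O}$, we obtain the $\{0,\frac12\}$-cut

$$z_{A,T}-z_{A,K}-y(A)\le\left\lfloor\frac{\|T\|-\|K\|}{2}\right\rfloor.\tag{9}$$

Assign each line to a node attaining the maximum in (5). Let $A_v$ be the set of lines assigned to $v$ or its descendants, and let $b_v$ be the sum of the rounded terms for the edges below $v$. We claim that

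$$\sum_{\ell\in A_v}a_\ell y_\ell\le z_{A_v,K^v}-t(v)\,y(A_v)+b_v.$$

Suppose that this holds for each child $c$ of $v$. Adding (9) for $A_c$, $K^v$ and $K^c$ bounds the contribution of $A_c$ by $z_{A_c,K^v}-t(v)y(A_c)+b_c$ plus the rounded term for the edge $vc$. A line $\ell$ assigned to $v$ contributes $z_{\{\ell\},K^v}-t(v)y_\ell$. Summing and using (8) proves the claim. At the root, (7) gives $z_{\mathcal L,K^{\rm root}}\le\|K^{\rm root}\|$. □

**Example 1** A single node with flag $(\mathrm{cl}(S),O,\ldots)$ gives an inequality that dominates (1).

Next, consider a $\{0,\frac12\}$-cut obtained from non-negativity and from (1) for $S_1,\ldots,S_q$. Let $Y_i$ be the closure of the set of elements that lie in at least $i$ of these sets. Submodularity gives $\sum_ir(Y_i)\le\sum_ir(S_i)$. The tree with root $(Y_2,Y_4,\ldots)$ and one child $(Y_1,Y_3,\ldots)$ has

$$a_\ell=\Big\lfloor\tfrac12\sum_i\kappa(\ell,Y_i)\Big\rfloor,\qquad b=\Big\lfloor\tfrac12\sum_ir(Y_i)\Big\rfloor,$$

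so its inequality dominates the cut. Thus, by [13], trees with at most two nodes suffice for laminar matroids.

**Example 2** (compare [14]). Let $M$ be the graphic matroid of $K_{2,4}$. Let the lines be the four paths of length two between its nodes of degree four. The standard relaxation contains $[0,\frac12]^4$ and the unit vectors. Take a valid inequality for it with integral coefficients, and let $s$ be the sum of the positive ones. Its right-hand side, rounded down, is at least $\max\{\lfloor s/2\rfloor,\min\{s,1\}\}\ge s/3$. So $(\frac13,\frac13,\frac13,\frac13)$ satisfies all Chvátal–Gomory cuts, but violates the valid inequality $y(\mathcal L)\le1$.

The latter is a one-node tree inequality in the graphic matroid of $K_6$. Its flat is the edge joining the two nodes of degree four.

## 4 An unweighted problem

This section treats an auxiliary problem. Its arguments adapt the exchange method of Lovász [15, 16] and the double circuit arguments of [4, 9].

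Let $G$ be a loopless pseudomodular matroid and $I$ a finite set. For $j\in I$, let $U^j\subseteq E^j$ be flats of $G$ with $r_G(U^j)=2m_j+1$. Form $\hat G$ as in Section 2.1 by adding, for each $j$:

- a set $S^j$ of $2m_j$ elements and one further element $p_j$, all with flat $U^j$;
- one element $q_j$ with flat $E^j$.

Assume that $S=\bigcup_jS^j$ is independent. Let $R=\hat G/S$, with rank function $\rho$. The sets $e_j=\{p_j,q_j\}$ are called *pairs*. A *packing* is a set of pairs whose union is independent in $R$, and $\nu$ is the maximum size of a packing. A packing $P$ *avoids* $x$ if $x\notin\mathrm{cl}_R(P)$. We write $m(I')=\sum_{j\in I'}m_j$.

Let $P$ be a maximum packing and $e\not\subseteq\mathrm{cl}_R(P)$ a pair. Then $\rho(P+e)=2\nu+1$, so $P+e$ contains a unique circuit $C(P,e)$. If $f\in P$ meets this circuit, the *exchange* $P+e-f$ is again a maximum packing. If $e$ belongs to a packing $P'$, we can choose $f\notin P'$. We call this an exchange *towards* $P'$; it increases $|P\cap P'|$. Comparing ranks also shows that

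$$\text{if $P$ avoids $x$ and $e\not\subseteq\mathrm{cl}_R(P+x)$, then $x\notin\mathrm{cl}_R(P+e)$.}\tag{10}$$

**Lemma 2** *If $P'\cup W$ spans $R$ for some packing $P'$, then $P\cup W$ spans $R$ for some maximum packing $P$.*

**Proof.** Choose a maximum packing $P$ that maximises first $\rho(P\cup W)$ and then $|P\cap P'|$. If $P\cup W$ does not span $R$, some $e\in P'$ is not contained in its closure. Exchange $e$ into $P$ towards $P'$. Adding $e$ raises $\rho(P\cup W)$ by at least one. Removing $f$ lowers it by at most one, since $\rho(P+e)-\rho(P+e-f)=1$. This contradicts the choice of $P$. □

**Lemma 3** *Let a finite set $D$ have rank $|D|-2$ in $\hat G$ and contain at least three circuits. Then some element of $G$ is spanned by every circuit in $D$.*

**Proof.** We may delete the elements of $D$ that lie in no circuit of $D$. The dual of $\hat G|D$ has rank two. Its parallel classes $D_1,\ldots,D_q$ partition $D$, and the circuits in $D$ are the sets $D\setminus D_i$. Hence $q\ge3$.

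Put $X=\Phi(D_1)$ and $Y_i=\Phi(D\setminus D_i)$, so that $r_G(Y_i)=|D|-|D_i|-1$. As $r_G(X\cup Y_1)\ge|D|-2$, we have $r_G(X\mid Y_1)\ge|D_1|-1$.

For $i\ge2$, the set $D\setminus(D_1\cup D_i)$ is independent, so $r_G(Y_1\cap Y_i)\ge|D|-|D_1|-|D_i|$. Since $X\subseteq Y_i$, it follows that $r_G(X\mid Y_1\cap Y_i)\le|D_1|-1$. Both conditional ranks therefore equal $|D_1|-1$.

By pseudomodularity, $r_G(X\mid\bigcap_iY_i)=|D_1|-1$. But $D_1$ is a proper subset of the circuit $D\setminus D_2$, so $r_G(X)\ge|D_1|$. Hence $\bigcap_iY_i\neq\emptyset$, and any of its elements will do. □

**Lemma 4** *Suppose that each element of $G$ is avoided by some maximum packing. Then there are a partition of $I$ into sets $I_i$ and integers $\nu_i\ge0$ with sum $\nu$ such that*

$$r_G\Big(\bigvee_{j\in I_i}E^j\Big)\le2\nu_i+2m(I_i)+1\qquad\text{for all }i.$$

**Proof.** The set $S^j+p_j$ spans $U^j$. So a packing that avoids an element of $U^j$ avoids $p_j$. It also avoids $q_j$, since it does not contain $e_j$ and every circuit of $\hat G$ through $q_j$ spans $E^j$. Thus every element of $R$ is avoided by some maximum packing.

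*Step 1. If $P$ is a maximum packing and $e,e'$ are pairs with $\rho(P+e+e')=2\nu+2$, then no pair meets both $C(P,e)$ and $C(P,e')$.*

The set $D=P+e+e'$ has nullity two, and the two circuits are distinct. Suppose that $f$ meets both. Then $D$ contains a third circuit, since otherwise $D-f$ would be a packing of size $\nu+1$. Lemma 3, applied to $S\cup D$, gives an element $x$ of $G$ that is spanned in $R$ by every circuit in $D$.

Choose a maximum packing $P'$ avoiding $x$ with as many pairs in $D$ as possible. Since $\rho(D)>\rho(P'+x)$, some pair $f'$ of $D$ is not contained in $\mathrm{cl}_R(P'+x)$. By (10), $C(P',f')$ does not span $x$, so it meets a pair outside $D$. Exchanging that pair for $f'$ contradicts the choice of $P'$.

*Step 2. Write $x\sim x'$ if no maximum packing $P$ has $\rho(P+x+x')=2\nu+2$. This is an equivalence relation whose classes are flats of $R$, and each set $e_j\cup E^j$ lies in one class.*

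The elements related to $x$ form the flat $\bigcap\mathrm{cl}_R(P+x)$, where $P$ ranges over the maximum packings avoiding $x$.

Suppose that $x'\sim x\sim x''$, but $\rho(P'+x'+x'')=2\nu+2$ for a maximum packing $P'$. Choose a maximum packing $P$ avoiding $x$ with $|P\cap P'|$ largest. The flat $\mathrm{cl}_R(P+x)$ has rank $2\nu+1$ and contains $x'$ and $x''$. So it fails to contain some pair of $P'$. By (10), an exchange towards $P'$ contradicts the choice of $P$. This proves transitivity.

Clearly $p_j\sim q_j$. Also $p_j\sim x$ for $x\in E^j$, since a representative of $x$ can serve for $q_j$.

*Step 3. Let $e=\{x,x'\}$ be a pair, or two elements of $G$, lying in a class $\Gamma$. If a maximum packing $P$ avoids $x$, then the circuit $C$ in $P\cup e$ lies in $\Gamma$.*

Suppose that $x''\in C\setminus\Gamma$. Take a maximum packing $P'$ with $\rho(P'+x+x'')=2\nu+2$. Among the maximum packings $P$ that avoid $x$ and satisfy $C\subseteq P\cup e$, choose one with $|P\cap P'|$ largest. Some $e'\in P'$ is not contained in $\mathrm{cl}_R(P+x)=\mathrm{cl}_R(P\cup e)$. By submodularity, $\rho(P\cup e\cup e')=2\nu+2$.

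If $e$ is not a pair, declare it to be one for the moment. This leaves $\nu$ unchanged because $x\sim x'$. Step 1 remains valid, as it used only the hypothesis of the lemma and the disjointness of the pairs. So no pair meets both $C$ and $C(P,e')$. Exchanging $e'$ into $P$ towards $P'$ therefore preserves $C\subseteq P\cup e$. By (10), the new packing still avoids $x$, a contradiction.

*Step 4. The partition.*

For each class $\Gamma_i$ that contains a pair, let $I_i=\{j:e_j\subseteq\Gamma_i\}$. Fix a maximum packing, and let $\nu_i$ be the number of its pairs in $\Gamma_i$. By Step 3, exchanges preserve these numbers.

Let $Y$ be the join in $G$ of the flats $E^j$, $j\in I_i$. Then $Y\subseteq\Gamma_i$. Take $x\in Y$ and a maximum packing $P'$ avoiding $x$. A maximum packing that spans $x$ cannot span $P'$, so it admits an exchange towards $P'$. Repeated exchanges thus give a maximum packing $P$ that avoids $x$ and has $\nu_i$ pairs in $\Gamma_i$.

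For $x'\in Y-x$, let $\hat C$ be the circuit of $\hat G$ in $S\cup P\cup\{x,x'\}$. It contains $x'$, and $\hat C\setminus S\subseteq\Gamma_i$ by Step 3. If $\hat C$ meets $S^j$, then it spans $U^j$. In that case $U^j\subseteq\Gamma_i$, and so $j\in I_i$. Hence $Y$ is spanned in $\hat G$ by $x$, the $\nu_i$ pairs of $P$ in $\Gamma_i$, and the sets $S^j$ with $j\in I_i$. □

## 5 Blossoms

In this section and the next, $N$ is pseudomodular.

### 5.1 Instances and cores

An *instance* $(A,w,K)$ consists of a non-empty set $A\subseteq\mathcal L$, weights $w\in\mathbb Z^{\mathcal L}$ and a flag $K$. The *value* of a matching $H\subseteq A$ is $w(H)-\kappa(H,K)$. The maximum of these is the *value of the instance*, denoted $g(A,w,K)$. It is a non-negative integer, and the matchings attaining it are *optimal*. We write $w+c$ for the weights obtained by adding $c$ to each $w_\ell$.

Three bounds follow from Section 2 and (9):

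$$g(A,w,T)\le g(A,w,K)\le g(A,w,T)+\|T\|-\|K\|\qquad(K\le T),\tag{11}$$

$$g(A,w,K)\le\sum_ig(A_i,w,K)\qquad(\{A_i\}\text{ a partition of }A),\tag{12}$$

$$g(A,w,K)\le g(A,w+1,T)+\left\lfloor\frac{\|T\|-\|K\|}{2}\right\rfloor\qquad(T\in[K,K^+]).\tag{13}$$

If the second inequality in (11) is an equality, we call $T$ a *tight raise* of $K$. The optimal matchings of $(A,w,K)$ are then exactly the optimal matchings of $(A,w,T)$ that span $T$ over $K$.

If (12) is an equality, we call the partition *tight*. A set $H\subseteq A$ is then an optimal matching if and only if each $H\cap A_i$ is optimal for its part and $r(H\mid K_d)=\sum_ir(H\cap A_i\mid K_d)$ for all $d$. For large $d$, this equation says that $H$ is a matching.

An instance is *free* if its optimal matchings are free at $K$. A *blossom* is a free instance with no tight partition into two or more parts.

**Lemma 5** *(a) Every instance $(A,w,K)$ has a tight raise $T\ge K$ such that $(A,w,T)$ is free.*

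*(b) Every free instance has a tight partition into blossoms.*

**Proof.** (a) If no optimal matching avoids $p$, replacing $K$ by $K+p$ lowers $g$ by exactly one. This can happen only finitely often.

(b) Take a tight partition with the most parts. If an optimal matching avoids $p$, so do its intersections with the parts, and these are optimal. □

**Definition 3** *A 'core' of a blossom $(A,w,K)$ of positive value is a flag $T\in[K,K^+]$ such that $\|T\|-\|K\|$ is odd and (13) is an equality. A blossom of value zero consists of one line $\ell$, and its cores are the flags $K+p$ with $p\in\ell$.*

In the second case too, $\|T\|-\|K\|$ is odd and (13) is an equality. Our aim is to show that every blossom has a core.

**Lemma 6** *Let $T$ be a core of a blossom $(A,w,K)$, with $\|T\|-\|K\|=2k+1$.*

*(a) Each optimal matching $H$ is also optimal for $(A,w+1,T)$. It is either 'small', meaning that $|H|=k$ and $T$ carries $H$, or 'large', meaning that $|H|=k+1$ and $H$ spans $T$.*

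*(b) The small optimal matchings are free at $K$ and at $T$.*

*(c) Suppose that the value is positive. Then $k\ge1$. If a family $\mathcal H$ of optimal matchings of equal size is free at $K$, then its members are small, and $T$ is the least flag in $[K,K^+]$ that carries them.*

**Proof.** Passing to $(A,w+1,T)$ changes the value of $H$ by $|H|-\beta_K(H,T)$, and it lowers $g$ by $k$. So an optimal $H$ satisfies

$$|H|+k\le\beta_K(H,T)\le\min\{2|H|,\,2k+1\}.$$

This forces $|H|\in\{k,k+1\}$ and equality throughout, which proves (a).

An optimal matching that avoids a point of $T$ is small. By (3), a small matching avoids all points outside $T$. With Lemma 1(c), this proves (b).

If $k=0$, the empty matching is optimal and the value is zero. In (c), the members of $\mathcal H$ all have the same type, and Lemma 1(a) rules out their being large. The least flag $T'\le T$ that carries them has $\|T'\|-\|K\|\ge2k+1$ by Lemma 1(b). Hence $T'=T$. □

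The *envelope* of a blossom with core $U$ is the least flag $E\in[U,K^+]$ that carries all its optimal matchings. It exists by (4).

The instances $(B,w,K)$ and $(B,w+2,K^+)$ give every matching the same value. The next lemma shows that $K^+$ can be lowered to the envelope without changing the optimum.

**Lemma 7** *Suppose that every blossom of value $\gamma$ has a core. If $(B,w,K)$ is such a blossom, with core $U$ and envelope $E$, then $g(B,w+2,E)=\gamma$.*

**Proof.** For $J\in[E,K^+]$, passing from $(B,w,K)$ to $(B,w+2,J)$ raises the value of $H$ by $\kappa(H,K^+)-\kappa(H,J)\ge0$. The increase is zero if $H$ is optimal.

Suppose that $\gamma=0$, so that $B=\{\ell\}$ and $U=K+p$ with $p\in\ell$. The increase for $\{\ell\}$ is at most one. It is zero unless $\{\ell\}$ had negative value, and the result follows.

Now let $\gamma>0$. Let $\mathcal H$ be the family of small optimal matchings, of size $k\ge1$. Choose $J\in[E,K^+]$ minimal with $g(B,w+2,J)=\gamma$. The members of $\mathcal H$ are optimal for this instance. By Lemma 1(c), they are free at $J$ and at $K^+$. No value has decreased, so no partition into two or more parts has become tight. Thus $(B,w+2,J)$ is a blossom of value $\gamma$, and it has a core $U'$.

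We have $J\le K^+\le E^+\le J^+$. The flag $E^+$ carries $H$ over $J$ if and only if

$$\kappa(H,E)=\kappa(H,J).\tag{14}$$

This holds for all $H\in\mathcal H$. By Lemma 6(c), the members of $\mathcal H$ are small for $U'$, and $U'\le E^+$.

We claim that (14) holds for every optimal matching $H$ of $(B,w+2,J)$. If $H$ is small for $U'$, this follows from $U'\le E^+$. If $\kappa(H,K^+)=\kappa(H,J)$, then $H$ is optimal for $(B,w,K)$, and (14) follows from the definition of $E$.

In the remaining case, $H$ is large for $U'$ and $\kappa(H,K^+)\ge\kappa(H,J)+1$. Put $W=U'\vee K^+\le E^+$. Each $H_0\in\mathcal H$ satisfies

$$\kappa(H_0,W)\ge\kappa(H_0,U')=\kappa(H_0,J)+2k=\kappa(H_0,K^+)+2k.$$

So $\|W\|-\|K^+\|\ge2k+1$ by Lemma 1(b). As $H$ spans $U'$ over $J$, it spans $W$ over $K^+$. Therefore

$$\kappa(H,E^+)\ge\kappa(H,K^+)+2k+1\ge\kappa(H,J)+2k+2=\kappa(H,J^+),$$

which proves the claim.

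Suppose that $J\ne E$, and take the largest $d$ with $J_d\ne E_d$. Replace $J_d$ by a flat of rank one less that lies between $E_d$ and $J_d$. The result is a flag in $[E,J]$. By (14), the values of optimal matchings do not change, and all other values rise by at most one. The maximum is therefore still $\gamma$, contradicting the minimality of $J$. □

### 5.2 Replacing matchings by points

In a vector space, a subspace has a basis adapted to any given flag. In an algebraic matroid, $\kappa(X,Y)$ can be positive although $\mathrm{cl}(X)$ and $Y$ share no point. The next lemma uses pseudointersections to make up for the missing points.

Fix a flag $K$, and flats $V=X_0\supseteq X_1\supseteq\cdots$ with $X_d\supseteq K_d$ for all $d$. A matching $H$ is *skew to $X$* if $r(H\mid X_d)=r(H\mid K_d)$ for all $d$. A list of points is *independent over $X$* if, for each $d$, its points of level $d$ are distinct and independent in $N/X_d$.

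**Lemma 8** *Let a blossom $(B,w,K)$ have core $U$ and envelope $E$, with $\|U\|-\|K\|=2k+1$.*

*(a) Some small optimal matching is skew to $X$ if and only if some $2k$ points of $U$ are independent over $X$.*

*(b) Some large optimal matching is skew to $X$ if and only if some $2k+1$ points of $U$ and one point of $E$ are together independent over $X$.*

**Proof.** Put

$$\lambda_d(Y)=r(Y\mid K_d)-r(Y\mid X_d)=r(X_d\mid K_d)-r(X_d\mid K_d\cup Y).$$

This is non-negative and non-decreasing in $Y$, and $\lambda_0=0$. Moreover,

$$\lambda_d(H)\le\lambda_d(H\cup U_d)=\lambda_d(U_d)+r(H\mid U_d)-r(H\mid U_d\cup X_d).\tag{15}$$

(a) The condition on points says that $\sum_d\lambda_d(U_d)\le1$.

If $H$ is small and skew, then $\lambda_d(U_d)\le\lambda_d(H\cup U_d)\le r(U_d\mid K_d\cup H)$. By (2), the right-hand sides sum to one.

Conversely, assume the condition on points. For small $H$ we have $r(H\mid U_d)=r(H\mid K_{d-1})$. Since $U_d\cup X_d\subseteq X_{d-1}$, (15) gives

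$$\lambda_d(H)\le\lambda_d(H\cup U_d)\le\lambda_d(U_d)+\lambda_{d-1}(H).\tag{16}$$

If all $\lambda_d(U_d)$ vanish, every small $H$ is therefore skew.

Otherwise, $\lambda_c(U_c)=1$ for exactly one $c$. Then $\pi(X_c,U_c)\not\subseteq K_c$. Choose $p\in\pi(X_c,U_c)\setminus K_c$, and a small $H$ that avoids $p$. By (16), $\lambda_d(H)=0$ for $d<c$, and $\lambda_c(H\cup U_c)=1$.

If $\lambda_c(H)=1$, then $r(X_c\mid\cdot)$ takes the same value on $U_c$, on $\mathrm{cl}(K_c\cup H)$ and on their join. By pseudomodularity, it also takes this value on their intersection. That intersection then contains $p$, a contradiction. So $\lambda_c(H)=0$, and (16) shows that $H$ is skew.

(b) The condition on points says that all $\lambda_d(U_d)$ vanish and that $E_c\not\subseteq U_c\vee X_c$ for some $c$. Every large $H$ satisfies

$$\sum_d\big(r(H\mid U_d)-r(H\mid K_{d-1})\big)=2|H|-\beta_K(H,U)=1,\tag{17}$$

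and the terms of this sum are non-negative.

Let $H$ be large and skew. As $H$ spans $U$, we have $\lambda_d(H\cup U_d)=\lambda_d(H)=0$. By (15), $\lambda_d(U_d)=0$ and $r(H\mid U_d\cup X_d)=r(H\mid U_d)$ for all $d$. If $c$ indexes the non-zero term in (17), then $r(H\mid E_c)<r(H\mid U_c\cup X_c)$. So $E_c\not\subseteq U_c\vee X_c$.

Conversely, suppose that all $\lambda_d(U_d)$ vanish, but no large optimal matching is skew. Define $T\in[U,K^+]$ by $T_d=K_{d-1}\cap(U_d\vee X_d)$. We show that $T$ carries every large $H$. This gives $E\le T$, so the condition on points fails.

Take the least $c$ with $\lambda_c(H)>0$. Then

$$r(H\mid K_{c-1})=r(H\mid X_{c-1})\le r(H\mid U_c\cup X_c)\le r(H\mid U_c)-1,$$

where the last step uses (15). By (17), equality holds throughout, and $c$ indexes the only non-zero term of (17). Pseudomodularity, applied inside $X_{c-1}$, gives $r(H\mid T_c)=r(H\mid K_{c-1})$. For $d\ne c$, the same equation holds because $U_d\subseteq T_d\subseteq K_{d-1}$. So $T$ carries $H$. □

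We can now transfer the results of Section 4.

**Lemma 9** *Suppose that every blossom of value at most $\gamma$ has a core. Let $(A,w,K)$ be a free instance of value at most $\gamma$, and let $\mu$ be the largest size of an optimal matching.*

*(a) If $K'\le K$ and some optimal matching spans $K$ over $K'$, then so does an optimal matching of size $\mu$.*

*(b) If the optimal matchings of size $\mu$ are free at $K$, then there are a partition $\{A_i\}$ of $A$ and flags $T^i\in[K,K^+]$ with*

$$\sum_i\left(g(A_i,w+2,T^i)+\left\lfloor\frac{\|T^i\|-\|K\|}{2}\right\rfloor\right)\le g(A,w,K)+\mu.$$

**Proof.** Take a tight partition into blossoms $B_j$, $j\in I$. Their values are at most $\gamma$, so they have cores $U^j$ and envelopes $E^j$. Regard these as flats of $G=G_K$, and form $\hat G$ as in Section 4.

We claim that the following are equivalent, for $I'\subseteq I$ and a finite set $Z$ of points:

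1. There is an optimal matching $H$ such that $H\cap B_j$ is large exactly for $j\in I'$, and $Z$ is independent over $(\mathrm{cl}(K_d\cup H))_d$.
2. The set $S\cup Z\cup\bigcup_{j\in I'}e_j$ is independent in $\hat G$.

To prove this, select one item for each $j$. For $j\notin I'$, the item is a small optimal matching of $B_j$ or a list of representatives for $S^j$. For $j\in I'$, it is a large optimal matching or a list of representatives for $S^j\cup e_j$.

For each $d$, take the selected matchings $H_j$ together with the points of level $d$ from $Z$ and from the selected lists. Call the selection *additive* if, for every $d$, the rank of this union in $N/K_d$ equals $\sum r(H_j\mid K_d)$ plus the number of these points, counted with multiplicity. Statement 1 says that some additive selection consists of matchings only. Statement 2 says that some additive selection consists of lists only.

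Fix $j$ in an additive selection. Let $X_d$ be the closure of $K_d$, the other matchings, and the points of level $d$ from $Z$ and the other lists. These flats decrease with $d$, because points of level $d+1$ lie in $K_d$. An item for $j$ makes the selection additive exactly when it is skew to $X$ (for a matching) or independent over $X$ (for a list). By Lemma 8, we can switch between the two kinds of item. Doing so for one index at a time proves the claim.

Taking $Z=\emptyset$ shows that $S$ is independent. It also shows that each packing $P$ corresponds to a non-empty family of optimal matchings of size $m(I)+|P|$, and that every optimal matching arises in this way. In particular, $\mu=m(I)+\nu$.

(a) Let $W=K\vee(K')^+\in[K,K^+]$. A matching $H$ spans $K$ over $K'$ if and only if it spans $K^+$ over $W$. Indeed, the latter says that $K_d\subseteq\mathrm{cl}(K_{d+1}\cup K'_d\cup H)$ for all $d$, and $K_{d+1}$ can be dropped by downward induction on $d$.

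The largest number of points of $W$ that are independent over $(\mathrm{cl}(K_d\cup H))_d$ is

$$\sum_dr(W_d\mid K_d\cup H)\le\sum_dr(K_{d-1}\mid K_d\cup H)=r(V)-2|H|.$$

Equality holds exactly when $H$ spans $K^+$ over $W$. The rank of $\hat G$ is $r(V)$. By the claim, $P\cup W$ therefore spans $R$ if and only if some optimal matching corresponding to $P$ spans $K$ over $K'$. Now apply Lemma 2.

(b) The claim with $|Z|=1$ gives the hypothesis of Lemma 4. Take the resulting partition, and put $A_i=\bigcup_{j\in I_i}B_j$ and $T^i=\bigvee_{j\in I_i}E^j$. The rounded terms sum to at most $\nu+m(I)=\mu$. By (12), (11) and Lemma 7,

$$\sum_ig(A_i,w+2,T^i)\le\sum_jg(B_j,w+2,E^j)=\sum_jg(B_j,w,K)=g(A,w,K).\qquad\square$$

## 6 The MP polytope for pseudomodular matroids

The next proof lowers all weights by one and uses induction, in the spirit of Schrijver's proof [18] of the Cunningham–Marsh formula [3].

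**Proposition 2** *If $N$ is pseudomodular, every blossom has a core.*

**Proof.** We use induction on the value $\gamma$ of the blossom $(A,w,K)$. The case $\gamma=0$ holds by definition, so let $\gamma>0$. For every flag $J\ge K$ we have

$$g(A,w-1,J)\le g(A,w-1,K)\le\gamma-1.$$

Hence Lemma 9 applies to $(A,w-1,J)$ whenever this instance is free.

Let $\mu(J)$ be the largest size of an optimal matching of $(A,w-1,J)$, and put

$$h(J)=g(A,w-1,J)+\mu(J)+\|J\|.$$

Evaluating such a matching for $J=K$ with the weights $w$ shows that $h(K)\le\gamma+\|K\|$.

Call $J$ *terminal* if the optimal matchings of size $\mu(J)$ are free at $J$. We show that, if $J$ is not terminal, then some $J'>J$ has $h(J')\le h(J)$. There are two cases.

1. The instance $(A,w-1,J)$ is free. Take a point $p$ avoided by no optimal matching of size $\mu(J)$, and let $J'=J+p$. The value of the instance does not change. The new optimal matchings are the old ones that avoid $p$, so $\mu(J')\le\mu(J)-1$.

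2. The instance is not free. Let $J'$ be the tight raise given by Lemma 5(a). Then $g+\|\cdot\|$ does not change. The old optimal matchings are the new ones that span $J'$ over $J$, so $\mu(J')=\mu(J)$ by Lemma 9(a).

Since $\|J\|\le h(J)$, starting from $K$ we reach a terminal flag $J$ with $h(J)\le h(K)$. The instance $(A,w-1,J)$ is then free, and we apply Lemma 9(b) to it. By (11), (12) and (13),

$$\begin{aligned}
\gamma+\|K\|&\le\|J\|+g(A,w,J)\\
&\le\|J\|+\sum_ig(A_i,w,J)\\
&\le\|J\|+\sum_i\left(g(A_i,w+1,T^i)+\left\lfloor\frac{\|T^i\|-\|J\|}{2}\right\rfloor\right)\\
&\le h(J)\le h(K)\le\gamma+\|K\|.
\end{aligned}$$

So equality holds throughout. By the first equality, all optimal matchings of $(A,w,K)$ span $J$ over $K$, and Lemma 1(a) gives $J=K$. By the second, the partition is tight, so it has one part. By the third, $T=T^1$ satisfies (13) with equality.

Suppose that $\|T\|-\|K\|=2k$ is even. As in Lemma 6, every optimal $H$ satisfies $|H|+k\le\beta_K(H,T)\le\min\{2|H|,2k\}$. So $|H|=k$ and $H$ spans $T$. Lemma 1(a) gives $k=0$, whence $\gamma=0$, a contradiction. Thus $T$ is a core. □

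We now obtain the main result.

**Theorem 1** *Let $M$ be a restriction of a pseudomodular matroid $N$ of finite rank, and let $w\in\mathbb Z^{\mathcal L}$. Then*

$$\max\{w(H):H\text{ a matching}\}=\min\left(\|K^{\rm root}\|+\sum_{v\text{ child of }u}\left\lfloor\frac{\|K^v\|-\|K^u\|}{2}\right\rfloor\right).$$

*The minimum is over the flag trees of $N$ in which every line $\ell$ has a node $v$ with $\kappa(\ell,K^v)-t(v)\ge w_\ell$.*

**Proof.** Proposition 1 shows that the maximum is at most the minimum.

For the converse, apply Lemma 5(a) to $\mathcal L$, $w$ and the flag $(O,O,\ldots)$. This gives a flag $K^{\rm root}$ such that $(\mathcal L,w,K^{\rm root})$ is free and the maximum equals $\|K^{\rm root}\|+g(\mathcal L,w,K^{\rm root})$.

We grow a tree in which each node $u$ holds a free instance $(B_u,w+t(u),K^u)$, starting with $B_{\rm root}=\mathcal L$. At $u$, take a tight partition into blossoms, and treat each blossom as follows.

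- A blossom of value zero is a single line $\ell$ with $w_\ell+t(u)\le\kappa(\ell,K^u)$. So $u$ is the required node for $\ell$.
- For a blossom of positive value, create a child $v$. Let $B_v$ be the line set of the blossom, and let $K^v$ be a core, which exists by Proposition 2. By Lemma 6, $(B_v,w+t(v),K^v)$ is free. Its value is that of the blossom minus $\lfloor(\|K^v\|-\|K^u\|)/2\rfloor\ge1$.

Values decrease strictly along each branch. Hence the tree is finite, and every line ends in a blossom of value zero. Since all the partitions are tight, the rounded terms sum to $g(\mathcal L,w,K^{\rm root})$. □

**Corollary 1** *Let $M$ be a restriction of a pseudomodular matroid $N$ of finite rank; for example, let $M$ be linear or algebraic.*

*(a) The polytope $\mathscr P_{M,\mathcal L}$ is described by non-negativity and the tree inequalities of $N$. Every facet is defined by one of these inequalities.*

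*(b) For some finite family $\mathcal F$ of flats of $N$, the polytope $\mathscr P_{M,\mathcal L}$ is the projection onto $y$ of the $\{0,\frac12\}$-closure of (6)–(8).*

**Proof.** The polytope is full-dimensional and down-closed. So each facet that is not given by non-negativity is defined by some inequality $w^\top y\le b$ with $w\ge0$ integral and non-zero. Theorem 1 gives a tree inequality $a^\top y\le b$ with $a\ge w$. It is valid and holds with equality on the facet, so it defines that facet. This proves (a).

For (b), choose one tree for each such facet, and let $\mathcal F$ consist of $O$, $V$ and the flats of these trees. By Proposition 1, the projection is contained in $\mathscr P_{M,\mathcal L}$. It contains $\mathscr P_{M,\mathcal L}$ because every matching gives an integral solution of (6)–(8). □

If $M$ is graphic, we may take $N$ to be the graphic matroid of a complete graph. Its flats are partitions of the node set, so the description involves only chains of partitions and no choice of field.

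## 7 Size and scope of the description

The tree in Theorem 1 can be deep when the weights are large. However, the number of distinct flats in it can be bounded independently of the weights.

**Proposition 3** *Under the hypotheses of Theorem 1, the minimum is attained by a tree whose flags contain only $O(|\mathcal L|^3)$ distinct flats.*

**Proof.** Restrict $N$ to $\mathrm{cl}(F)$, so that its rank is $n\le2|\mathcal L|$. Consider the tree built in the proof of Theorem 1. Its root flag has at most $n+1$ distinct flats. The sets $B_v$ form a laminar family, so there are fewer than $2|\mathcal L|$ distinct ones.

The non-root nodes with a given set $B$ form a path. Let $K^1,\ldots,K^s$ be their flags, and let $K^0$ be the flag of the parent of the first. For $0\le i<s$, the flag $K^{i+1}$ is a core of a blossom of positive value with line set $B$ and flag $K^i$.

Let $\mathcal H$ be the family of small optimal matchings of the first of these blossoms. By induction, using Lemmas 6 and 1(c), its members are optimal and small in each of them, and $\mathcal H$ is free at each $K^i$. Write $\pi(Y)=\bigvee_{H\in\mathcal H}\pi(H,Y)$. Lemma 6(c) and (4) give

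$$K^{i+1}_d=K^i_d\vee\pi(K^i_{d-1}).$$

Since $K^{i+1}$ carries the members of $\mathcal H$ over $K^i$, we also have $\pi(K^{i+1}_d)=\pi(K^i_{d-1})$. Therefore

$$K^i_d=K^0_d\vee\pi(K^0_{d-1})\vee\cdots\vee\pi(K^0_{d-i}).$$

For $i\ge1$, this flat is determined by the pair $(K^0_d,K^0_{d-1})$ and the flat $K^0_{d-i}$. There are at most $2n+1$ possibilities for the pair and $n+1$ for the flat. So each path contributes $O(n^2)$ flats. □

Tree inequalities are valid for every matroid, but they do not give all facets for every matroid. The following argument uses the configuration of Ingleton and Main [10]. Recall that the Vámos matroid has rank four and consists of four lines $\ell_1,\ldots,\ell_4$. Any three of them have rank four. Any two have rank three, except that $\ell_3\cup\ell_4$ is independent.

**Proposition 4** *Let $M$ be the Vámos matroid with these lines, and let $N$ be any extension of $M$. Then some facet of $\mathscr P_{M,\mathcal L}$ is defined neither by non-negativity nor by a tree inequality of $N$.*

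**Proof.** The inequality $y_1+y_2+y_3\le1$ is tight for $\{\ell_1\}$, $\{\ell_2\}$, $\{\ell_3\}$ and $\{\ell_3,\ell_4\}$, so it defines a facet. Suppose that a tree inequality is a positive multiple of it. For $i=1,2,3$, the solution of (6)–(8) given by $\{\ell_i\}$ must then satisfy with equality every inequality summed in the proof of Proposition 1. We show that the closures of $\ell_1,\ell_2,\ell_3$ share a point.

If $\|K^{\rm root}\|>0$, this follows from $\kappa(\ell_i,K^{\rm root})=\|K^{\rm root}\|$.

Otherwise, some edge $uv$ has a positive rounded term. Equality in (9) forces all three lines into $A_v$. On the path from the root to $v$, take the first flag other than $(O,O,\ldots)$. It has the form $(Y,O,\ldots)$. Equality in (9) for the edge entering it gives $\kappa(\ell_i,Y)-1=\lfloor r(Y)/2\rfloor$ for $i=1,2,3$. If $r(Y)\ge2$, the three lines lie in a flat of rank at most three, which is false. So $r(Y)=1$, and $Y$ lies in all three closures.

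If the facet $y_1+y_2+y_4\le1$ also came from a tree, the closures of $\ell_1,\ell_2,\ell_4$ would share a point as well. Since $\mathrm{cl}(\ell_1)\cap\mathrm{cl}(\ell_2)$ has rank at most one, the closures of $\ell_3$ and $\ell_4$ would then share a point. This contradicts the independence of $\ell_3\cup\ell_4$. □

The unweighted min–max formula needs only the double circuit property [4], whereas Lemmas 7 and 8 use pseudointersections. We do not know whether Theorem 1 holds under the double circuit property alone.

## References

[1] A. Björner & L. Lovász (1987) Pseudomodular lattices and continuous matroids. *Acta Sci. Math. (Szeged)*, 51, 295–308.

[2] A. Caprara & M. Fischetti (1996) $\{0,\frac12\}$-Chvátal-Gomory cuts. *Math. Program.*, 74, 221–235.

[3] W.H. Cunningham & A.B. Marsh (1978) A primal algorithm for optimum matching. *Math. Program. Study*, 8, 50–72.

[4] A. Dress & L. Lovász (1987) On some combinatorial properties of algebraic matroids. *Combinatorica*, 7, 39–48.

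[5] J. Edmonds (1965) Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 69B, 125–130.

[6] D. Gijswijt & G. Pap (2013) An algorithm for weighted fractional matroid matching. *J. Combin. Th. B*, 103, 509–520.

[7] H. Hirai (2019) Uniform semimodular lattices and valuated matroids. *J. Combin. Th. A*, 165, 325–359.

[8] H. Hirai (2026) On integral polytopes related to Edmonds' problem. arXiv:2609.19703.

[9] W. Hochstättler & W. Kern (1989) Matroid matching in pseudomodular lattices. *Combinatorica*, 9, 145–152.

[10] A.W. Ingleton & R.A. Main (1975) Non-algebraic matroids exist. *Bull. London Math. Soc.*, 7, 144–146.

[11] S. Iwata & Y. Kobayashi (2017) A weighted linear matroid parity algorithm. *Proc. 49th ACM STOC*, 264–276. Full version: arXiv:1905.13371.

[12] P.M. Jensen & B. Korte (1982) Complexity of matroid property algorithms. *SIAM J. Comput.*, 11, 184–190.

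[13] K. Kaparis, A.N. Letchford & I. Mourtos (2017) On matroid parity and matching polytopes. Preprint, March 2017. Revised version: *Discr. Appl. Math.*, 284 (2020), 322–331.

[14] J. Lee, M. Sviridenko & J. Vondrák (2013) Matroid matching: the power of local search. *SIAM J. Comput.*, 42, 357–379.

[15] L. Lovász (1980) Matroid matching and some applications. *J. Combin. Th. B*, 28, 208–236.

[16] L. Lovász & M.D. Plummer (1986) *Matching Theory*. Amsterdam: North-Holland.

[17] G. Pap (2012) Weighted linear matroid matching. Talk given at Waterloo, 12 June 2012.

[18] A. Schrijver (1983) Short proofs on the matching polyhedron. *J. Combin. Th. B*, 34, 104–108.

[19] J. Vande Vate (1992) Fractional matroid matchings. *J. Combin. Th. B*, 55, 133–145.

[20] D.J.A. Welsh (1976) *Matroid Theory*. London: Academic Press.
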